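\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{The exact rate exponent of an anchored projection algorithm for non-monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Burachik and D\'iaz Mill\'an for non-monotone variational inequalities projects the initial point, instead of the current one, onto the intersection of all the cuts generated so far. We determine what this choice costs in every dimension. For Lipschitz operators on $\RR^n$ with a nonempty dual solution set, the worst-case mean residual after $N$ iterations is $N^{-1/p_n+o(1)}$, where $p_1=p_2=1$, $p_3=4/3$, and $p_{n+2}=1+p_n/2$ for $n\ge2$. Thus the standard rate $N^{-1/2}$ can be improved in each dimension, but the gain in the exponent is only of order $2^{-n/2}$. If the current point is projected instead, the rate is $N^{-1+o(1)}$ for all $n$. The upper bound comes from a sharp estimate for the projections of a fixed point onto nested convex sets, which applies to any shrinking projection method.
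\end{abstract}

\section{Introduction}

Let $C\subseteq\RR^n$ be nonempty, closed and convex, and let $T:C\to\RR^n$ be continuous. The variational inequality problem reads
\begin{equation}\label{prob}
\mbox{Find } x_*\in C \mbox{ such that } \la T(x_*),x-x_*\ra\ge0,\quad\forall x\in C,
\end{equation}
and its dual, or Minty, formulation reads
\begin{equation}\label{dual}
\mbox{Find } x_*\in C \mbox{ such that } \la T(x),x-x_*\ra\ge0,\quad\forall x\in C.
\end{equation}
The solution set $S_0$ of \eqref{dual} is closed and convex, and its points solve \eqref{prob}. Each nonzero value of $T$ provides a halfspace containing $S_0$. For this reason, the condition $S_0\ne\emptyset$ can replace monotonicity in projection methods.

Ye and He \cite{YH} obtained convergence of the whole sequence under this condition by keeping all the halfspaces and projecting the current iterate $x^k$ onto their intersection with $C$. Burachik and D\'iaz Mill\'an \cite{BD}, who also treat point-to-set operators, project the initial point $x^0$. Such an \emph{anchored} step goes back to Haugazeau \cite{Hau}, and with accumulated cuts it is known as shrinking projection \cite{TTK}. The experiments in \cite{BD} show similar performance for the two algorithms, and no rate is proved there. We ask whether anchoring changes the rate, and by how much.

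The usual way to get a rate is to sum the squares of the steps. For Lipschitz operators with $S_0\neq\emptyset$, this gives a residual of order $N^{-1/2}$ after $N$ iterations of extragradient methods (see, e.g., \cite{DL}). The recent estimates in \cite{DM} for an anchored method, in the monotone case, rest on the same argument. Lower bounds are known for Haugazeau's original algorithm \cite{Pang}, but that algorithm does not keep its cuts. In a fixed dimension one can hope for more than square summability. Successive projections of the \emph{current} point onto nested convex sets form a path of finite length, by a theorem of Manselli and Pucci \cite{MP} (see \cite{ABCGL}). We know of no counterpart for the projections of a \emph{fixed} point. We also mention that Anagnostides et al.\ \cite{AFSZ} solve \eqref{prob} in polynomial time when $S_0\ne\emptyset$, with an ellipsoid method. That method is far faster in the worst case, and its analysis does not apply to the projection methods studied here.

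In the present paper we answer the question for point-to-point Lipschitz operators. Define
\begin{equation}\label{pn}
p_1=p_2=1,\qquad p_3=\frac43,\qquad p_{n+2}=1+\frac{p_n}{2}\quad(n\ge2).
\end{equation}
Equivalently, $p_{2s+2}=2-2^{-s}$ and $p_{2s+3}=2-\frac23\,2^{-s}$ for $s\ge0$, so the sequence starts with
\[
1,\quad 1,\quad \tfrac43,\quad \tfrac32,\quad \tfrac53,\quad \tfrac74,\quad \tfrac{11}6,\quad \tfrac{15}8 .
\]
Let $r_k$ be the residual used in the stopping criterion of \cite{BD}. In Theorem \ref{upper} we prove that $\sum_k r_k^p$ is uniformly bounded for every $p>p_n$. This holds for all feasible sets and all admissible parameters. In Theorem \ref{lower} we give matching unconstrained examples, for any constant stepsize. Together they show that, in the worst case,
\[
\frac1N\sum_{k<N}r_k=N^{-1/p_n+o(1)}.
\]
With the same cuts and the projection step of \cite{YH}, the exponent is $1$ in every dimension. Hence anchoring leaves the exponent unchanged in the plane and worsens it from dimension three on. The same threshold holds for the smallest of the first $N$ residuals, whose exponent also tends to $2$.

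This paper is organized in six sections. Section \ref{preli} collects the geometric tools, and Section \ref{algo} recalls the algorithm and describes its cuts. The upper bounds are proved in Section \ref{conver} and the lower bounds in Section \ref{exam}. Section \ref{conclu} lists what remains open.

\section{Preliminaries}\label{preli}

We write $B$ for the closed unit ball, $P_C$ for the projection onto $C$, $\co$ for the convex hull and $E^\circ$ for the polar of $E$. The notation $a\lesssim b$ means $a\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $c$ may depend on the dimensions, on the exponent under discussion and, in statements about the algorithm, on the constants fixed in Section \ref{algo}.

\begin{definition}
Let $X=(x_1,\dots,x_N)$ be a finite sequence in $\RR^n$.
\begin{enumerate}[label=(\alph*)]
\item $X$ is \emph{$\eps$-peeling} if there are $\nu_k\in B$ with $\la\nu_k,x_j-x_k\ra\ge\eps$ for all $j>k$. That is, each point is at distance at least $\eps$ from the convex hull of the later ones.
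\item $X$ is \emph{anchored} if $\la x_k,x_j-x_k\ra\ge0$ for all $j>k$.
\item The \emph{$2$-variation} $\var(X)$ is the maximum of $(\sum_l\|x_{k_{l+1}}-x_{k_l}\|^2)^{1/2}$ over all $k_1<k_2<\cdots$.
\end{enumerate}
\end{definition}

Properties (a) and (b) pass to subsequences. The $2$-variation is a seminorm which dominates the diameter, and it does not increase when terms are deleted. The numbers $t_k:=\var(x_1,\dots,x_k)^2$ satisfy
\begin{equation}\label{control}
\|x_j-x_k\|^2\le t_j-t_k\qquad(j>k).
\end{equation}

\begin{fact}\label{facts}
The following results are known.
\begin{enumerate}[label=(\roman*)]
\item (John \cite{John}) If $Q\subset\RR^n$ is compact and convex with nonempty interior, there are a point $\mu$ and an ellipsoid $E$ centred at $0$ with $\mu+E\subseteq Q\subseteq\mu+nE$.
\item (Kirszbraun \cite{Kir}) A Lipschitz map from a subset of $\RR^n$ to $\RR^n$ extends to $\RR^n$ with the same constant.
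\item (\cite{MP}, \cite[Theorem 1.3]{ABCGL}) Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex subsets of $\RR^n$ containing a point $x_*$. If $x^{k+1}=P_{C_{k+1}}(x^k)$, then $\sum_k\|x^{k+1}-x^k\|\lesssim\|x^0-x_*\|$.
\end{enumerate}
\end{fact}

\subsection{Some geometric lemmas}

In this subsection $X$ has diameter at most $1$, and $0<D\le1$. Put $K_k:=\co\{x_j:j\ge k\}$ and
\begin{align*}
Q_k(D)&:=\{\nu\in B:\la\nu,y-x_k\ra\ge-D,\ \forall y\in K_k\},\\
M_k(D)&:=\{v\in\RR^n:|\la\nu,v\ra|\le D,\ \forall\nu\in Q_k(D)\}.
\end{align*}
The set $Q_k(D)$ consists of approximate inner normals to $K_k$ at $x_k$, and $M_k(D)$ is a version of the Macbeath region \cite{Mac}. Note that $DB\subseteq Q_k(D)\subseteq B$.

Let $\mu_k(D)$ and $E_k(D)$ be given by Fact \ref{facts}(i) for $Q_k(D)$. We call the semi-axes $w_{k,1}\ge\dots\ge w_{k,n}$ of $E_k(D)$ the \emph{widths} of $k$ at level $D$, and we call $(\lfloor\log_2w_{k,l}\rfloor)_{l\le n}$ its \emph{type}. The widths lie in $[D/n,1]$, so there are $\lesssim\log^n(2/D)$ types. Deleting other terms of $X$ enlarges $Q_k(D)$, and hence decreases each width by a factor of at most $n$. We omit $D$ when it is clear.

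\begin{lemma}\label{basic}
For every $k$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $Q_k\subseteq2nE_k$ and $\frac{D}{2n}E_k^\circ\subseteq M_k\subseteq DE_k^\circ$.
\item $x_k+M_k\subseteq K_k+DB$.
\item If $D\le D'\le1$, then $Q_k(D)\subseteq Q_k(D')$ and $M_k(D)\subseteq M_k(D')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) follows from $0\in Q_k$ and $2E_k\subseteq Q_k-Q_k\subseteq2nE_k$. Item (c) follows from $Q_k(D)\subseteq Q_k(D')\subseteq(D'/D)Q_k(D)$. For (b), suppose $x_k+v\notin K_k+DB$. By separation there is a unit vector $\nu$ with $\la\nu,v\ra<-(g+D)$, where $g:=\max_{y\in K_k}\la\nu,x_k-y\ra\ge0$. Then $D\nu/(g+D)$ belongs to $Q_k$, which shows that $v\notin M_k$.
\end{proof}

The next lemma adapts to nested sets the cap covering argument of Ewald, Larman and Rogers \cite{ELR} and of B\'ar\'any and Larman \cite{BL}.

\begin{lemma}\label{cluster}
There is $c_0=c_0(n)\ge1$ with the following property. Any set of indices having the same type at level $D$ can be partitioned into \emph{clusters} so that the first points of the clusters form a $6D$-peeling sequence and, for all $j,j'$ in the same cluster,
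\begin{equation}\label{engulf}
x_j-x_{j'}\in c_0M_{j'},\qquad M_j\subseteq c_0M_{j'},\qquad Q_j\subseteq c_0E_{j'}.
\end{equation}
\end{lemma}
\begin{proof}
Take the smallest index $k$ not yet assigned, let its cluster consist of all unassigned $j$ with $\la\mu_k,x_j-x_k\ra<6D$, and repeat. As $\mu_k\in B$, the first points are $6D$-peeling.

Let $j$ be in the cluster of $k$, let $v\in M_j$, and put $y_\pm:=x_j\pm v-x_k$. By Lemma \ref{basic}(b), $x_j\pm v\in K_k+DB$. Hence $\la\nu,y_\pm\ra\ge-2D$ for all $\nu\in Q_k$. Since $\la\mu_k,y_++y_-\ra<12D$, we get $\la\mu_k,y_+\ra\le14D$. For $a\in E_k$ we may take $\nu=\mu_k-a$, which gives $\la a,y_+\ra\le16D$. Therefore
\[
x_j-x_k+M_j\subseteq16DE_k^\circ .
\]
By symmetry $M_j\subseteq16DE_k^\circ$, and so $E_j^\circ\subseteq32nE_k^\circ$. These two ellipsoids have comparable volumes because the types agree. Thus the reverse inclusion also holds, with another constant depending only on $n$. Now \eqref{engulf} follows from Lemma \ref{basic}(a).
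\end{proof}

To count points we move them outwards along their normals and compare volumes, an idea familiar from Dudley's work \cite{Dud}. The following lemma controls the overlaps.

\begin{lemma}\label{overlap}
Let $X$ be $6D$-peeling, with vectors $\nu_k$. Let $J$ be a set of indices and let $A_k\subseteq x_k+M_k$ for $k\in J$. Assume that, for some $\Gamma\ge0$,
\[
\la\nu',x'-x\ra\le\Gamma D\quad\mbox{whenever } k<j\mbox{ are in }J,\ x\in A_k,\ x'\in A_j,\ \nu'\in\nu_j+Q_j .
\]
Then, for each $\rho>0$, no point lies in more than $\Gamma+1$ of the sets $Z_k:=A_k-\rho(\nu_k+Q_k)$, $k\in J$.
\end{lemma}
\begin{proof}
Let $k<j$, $x\in A_k$, $x'\in A_j$ and $\nu\in\nu_k+Q_k$. Since $\nu_k\in Q_k$, we have $|\la\nu,x-x_k\ra|\le2D$. Also $\la\nu,y-x_k\ra\ge5D$ on $K_j$, while $x'\in K_j+DB$ and $\|\nu\|\le2$. Hence $\la\nu,x'-x\ra\ge D$. If $x-\rho\nu=x'-\rho\nu'$ with $\nu'\in\nu_j+Q_j$, then $x'-x=\rho(\nu'-\nu)$, and so
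\[
D\le\la\nu,x'-x\ra\le\frac\rho2\big(\|\nu'\|^2-\|\nu\|^2\big)\le\la\nu',x'-x\ra\le\Gamma D .
\]
Given a point, fix one representation $x-\rho\nu$ of it in each $Z_k$ that contains it. The corresponding numbers $\rho\|\nu\|^2/2$ are $D$-separated and lie in an interval of length $\Gamma D$.
\end{proof}

\section{The algorithm and its cuts}\label{algo}

Fix $L,R,G>0$. We consider all problems and initial points $x^0\in C$ which satisfy:
\begin{enumerate}[leftmargin=0.6in,label=({\bf A\arabic*})]
\item $T:C\to\RR^n$ is $L$-Lipschitz and $\|T(x^0)\|\le G$.
\item $S_0\ne\emptyset$ and $\dist(x^0,S_0)\le R$.
\end{enumerate}
For such operators, the method of \cite{BD} takes the following form.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm F.} Fix $\delta,\theta\in(0,1)$ and $(\beta_k)\subset[\check\beta,\hat\beta]\subset(0,\infty)$. Set $C_0:=C$.

\smallskip
{\bf Step 1:} Compute $z^k:=P_C(x^k-\beta_kT(x^k))$. Let $\alpha_k$ be the largest number in $\{1,\theta,\theta^2,\dots\}$ for which $\bar x^k:=x^k+\alpha_k(z^k-x^k)$ satisfies
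\[
\la T(\bar x^k),x^k-z^k\ra\ge\delta\la T(x^k),x^k-z^k\ra .
\]
{\bf Step 2:} Stop if $z^k=x^k$ or $z^k=P_C(z^k-T(z^k))$.

\smallskip
{\bf Step 3:} Put $H_k:=\{y:\la T(\bar x^k),y-\bar x^k\ra\le0\}$, $C_{k+1}:=C_k\cap H_k$ and
\[
x^{k+1}:=P_{C_{k+1}}(x^0).
\]
\end{minipage}}\end{center}

In \cite{BD} the set $C_{k+1}$ is also intersected with $W(x^k):=\{y:\la y-x^k,x^0-x^k\ra\le0\}$. This changes nothing, since $x^k=P_{C_k}(x^0)$ gives $C_k\subseteq W(x^k)$. For comparison, we call {\bf Algorithm Y} the method with the same steps, except that $x^{k+1}:=P_{C_{k+1}}(x^k)$ as in \cite{YH}.

For both algorithms the \emph{residual} is $r_k:=\|x^k-z^k\|$, with $r_k:=0$ after termination. Let $x_*:=P_{S_0}(x^0)$, which belongs to every $C_k$. The iterates stay in $x^0+RB$ for Algorithm F, and in $x_*+RB$ for Algorithm Y. Consequently $r_k\le\hat\beta\|T(x^k)\|\lesssim1$ and $\|T(\bar x^k)\|\lesssim1$.

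In the presence of constraints, $\dist(x^k,H_k)$ can be much smaller than $r_k$. The next lemma provides a substitute for a lower bound on this distance.

\begin{lemma}\label{cut}
Let $\sigma_k:=\la T(x^k),x^k-z^k\ra$. Then $\sigma_k\gtrsim r_k^2$, and there is a vector $g_k$ with $\|g_k\|\lesssim r_k$ such that, for all $y\in C\cap H_k$,
\[
\sigma_k\lesssim\la T(\bar x^k),x^k-y\ra\le\sigma_k+\la g_k,y-x^k\ra
\qquad\mbox{and}\qquad
\la g_k,y-x^k\ra\ge-\frac{Lr_k^2}{1-\delta}.
\]
\end{lemma}
\begin{proof}
We drop the index and write $u=T(x)$, $\bar u=T(\bar x)$. By the definition of $z$,
\begin{equation}\label{projineq}
\beta\la u,z-y\ra\le\la z-x,y-x\ra-r^2,\qquad\forall y\in C.
\end{equation}
Taking $y=x$ gives $\sigma\ge r^2/\beta$. For $a\in(0,1]$ we have $\la T(x+a(z-x)),x-z\ra\ge\sigma-aLr^2$. Hence $\alpha\ge\min\{1,\theta(1-\delta)/(L\hat\beta)\}$, and $\alpha<1$ forces $\sigma\le Lr^2/(1-\delta)$.

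Put $g:=(z-x)/\beta+u-\bar u$. For $y\in C\cap H_k$, the definition of $H_k$ and \eqref{projineq} yield
\begin{align*}
\alpha\delta\sigma\le\alpha\la\bar u,x-z\ra\le\la\bar u,x-y\ra
&=\sigma+\la u,z-y\ra+\la u-\bar u,y-x\ra\\
&\le\sigma+\la g,y-x\ra .
\end{align*}
If $\alpha<1$, this gives $\la g,y-x\ra\ge-\sigma\ge-Lr^2/(1-\delta)$. If $\alpha=1$, it gives $\la g,y-x\ra\ge\la\bar u,x-z\ra-\sigma\ge-Lr^2$.
\end{proof}

\section{Convergence rate analysis}\label{conver}

The iterates of Algorithm F form, after a translation, an anchored sequence. We shall bound the length of its peeling subsequences. To do so we count points with weights, and then remove the weights two factors at a time. For $1\le i\le n$ and $0<D\le1$, let
\[
\Phi_i(D):=\sup\sum_k w_{k,1}\cdots w_{k,i},
\]
where the widths are taken at level $D$ and the supremum is over all $6D$-peeling sequences $X$ in $\RR^n$ with $\var(X)\le1$. Such a sequence is $6D$-separated, so $1\lesssim\Phi_i(D)\lesssim D^{-n}$. The starting point is essentially the mean width argument of \cite{MP}.

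\begin{lemma}\label{top}
$\Phi_n(D)\lesssim1/D$.
\end{lemma}
\begin{proof}
If $\nu\in\nu_k+Q_k$, then $\la\nu,x_j-x_k\ra\ge5D$ for all $j>k$. As $\la\nu,\cdot\ra$ varies by at most $2$ on $X$, each $\nu$ lies in $\lesssim1/D$ of the sets $\nu_k+Q_k\subseteq2B$. It remains to compare volumes.
\end{proof}

The following recursion is the key step.

\begin{proposition}\label{recursion}
Let $h\in\{1,2\}$, $1\le i\le n-h$ and $1\le\Lambda\le1/D$. Then
\[
\Phi_i(D)\lesssim\log^{2n}(2/D)\Big[\Lambda^{(h+1)/2}\,\Phi_i(\Lambda D)+\Lambda\big(D^{-h}\Phi_{i+h}(D)\big)^{2/(h+2)}\Big].
\]
\end{proposition}
\begin{proof}
Let $X$ be $6D$-peeling with $\var(X)\le1$, and put $D':=\Lambda D$. At the cost of the logarithmic factor, it suffices to sum over a set $J$ of indices with a common type at level $D$ and a common type at level $D'$. All the sets $K_k,Q_k,M_k$ still refer to the whole of $X$. Let $w_l$ and $w'_l$ be the widths of one member of $J$ at these two levels, and set
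\[
\omega:=w_1\cdots w_i,\qquad\omega':=w'_1\cdots w'_i,\qquad s:=D/w_{i+h}\le n .
\]
We must bound $\omega|J|$.

With $t_k$ as in \eqref{control}, split all the indices of $X$ into \emph{windows} according to the value of $\lfloor t_k/s^2\rfloor$. There are $\lesssim s^{-2}$ windows. Each consists of consecutive indices, and its points form a set of diameter at most $s$. Let $\lambda:=1/(2c_0)$ and
\[
A_k:=x_k+\big(\lambda M_k(D)\cap sB\big).
\]
Consider the sets $Z_k$ of Lemma \ref{overlap} at level $D$. Using Lemma \ref{basic}(a) along the axes of $E_k(D)$, we obtain
\begin{equation}\label{volume}
\vol(Z_k)\gtrsim\prod_{l=1}^n\max\big\{\min\{D/w_l,s\},\ \rho w_l\big\}\qquad(k\in J).
\end{equation}
Let $F_k$ be the convex hull, possibly empty, of the points in the windows after that of $k$. Call $k\in J$ \emph{shallow} if $A_k\subseteq F_k+D'B$, and \emph{deep} otherwise.

\medskip
{\bf Case 1: shallow indices.} Let $k<j$ be shallow and in the same window, and let $x,x',\nu'$ be as in Lemma \ref{overlap}. There is $y\in F_k=F_j$ with $\|x-y\|\le D'$, and $\la\nu',x_j-y\ra\le0$. Hence $\la\nu',x'-x\ra\le2D+2D'$, and the lemma applies within each window with $\Gamma=4\Lambda$.

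Take $\rho=s$. The sets $Z_k$ of one window lie in a ball of radius $4s$, and \eqref{volume} gives $\vol(Z_k)\gtrsim s^n\omega\,w_{i+h}/w_{i+1}$. Let $S$ be $\omega$ times the number of shallow indices, and let $\pi:=w_{i+1}\cdots w_{i+h}$. Summing over the windows,
\[
S\lesssim\Lambda s^{-2}\frac{w_{i+1}}{w_{i+h}}=\Lambda D^{-2}w_{i+1}w_{i+h}=\Lambda D^{-2}\pi^{2/h}.
\]
On the other hand, $S\pi\lesssim\Phi_{i+h}(D)$. Eliminating $\pi$ gives $S^{1+h/2}\lesssim\Lambda^{h/2}D^{-h}\Phi_{i+h}(D)$. So $S$ is bounded by the second term in the statement.

\medskip
{\bf Case 2: deep indices.} Partition them into clusters by Lemma \ref{cluster} at level $D'$. The first points of the clusters form a $6D'$-peeling subsequence of $X$. Therefore
\begin{equation}\label{leaders}
\omega'\cdot(\mbox{number of clusters})\lesssim\Phi_i(D').
\end{equation}

Fix a cluster, with first index $k$. We claim that it meets $\lesssim1$ windows. Let $j<j'$ belong to the cluster and to different windows, and suppose that $x_j-x_{j'}\in\lambda M_k(D')$. By \eqref{engulf} and Lemma \ref{basic},
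\[
A_j\subseteq x_{j'}+\lambda M_k(D')+\lambda M_j(D')\subseteq x_{j'}+M_{j'}(D')\subseteq K_{j'}+D'B\subseteq F_j+D'B,
\]
which is impossible because $j$ is deep. Thus, in the norm with unit ball $M_k(D')$, points of the cluster from different windows are $\lambda$-separated. They are also within $c_0$ of $x_k$, and the claim follows.

Let $J'$ be the part of the cluster in one window, and let $E':=E_k(D')$. For $j\in J'$, \eqref{engulf} gives
\[
\nu_j+Q_j(D)\subseteq2c_0E',\qquad A_j\subseteq x_k+2c_0D'(E')^\circ .
\]
So Lemma \ref{overlap} applies to $J'$ with $\Gamma=8c_0^2\Lambda$. The sets $A_j$, $j\in J'$, also lie in one ball of radius $2s$. Hence all the $Z_j$, $j\in J'$, lie in one box parallel to the axes of $E'$, with sides
\[
b_l\lesssim\max\big\{\min\{D'/w'_l,s\},\ \rho w'_l\big\}.
\]
Choose $\rho$ so that $\rho w'_{i+1}=\min\{D'/w'_{i+1},s\}$, and compare $b_l$ with the $l$th factor in \eqref{volume}.
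\begin{itemize}
\item If $l\le i$, then $b_l\lesssim\rho w'_l$, and the factor is at least $\rho w_l$.
\item If $l\ge i+h$, then $b_l\lesssim s$, and the factor is at least $s$.
\item If $h=2$ and $l=i+1$, then $b_l\lesssim\rho w'_{i+1}\le\sqrt{\rho D'}$, and the factor equals $\max\{D/w_l,\rho w_l\}\ge\sqrt{\rho D}$.
\end{itemize}
Comparing volumes, we find $\omega|J'|\lesssim\Lambda\cdot\Lambda^{(h-1)/2}\omega'$. With the claim and \eqref{leaders}, this bounds the contribution of the deep indices by the first term in the statement.
\end{proof}

\begin{corollary}\label{phitwo}
If $n\ge2$ and $p>p_n$, then $\Phi_2(D)\lesssim D^{-p}$.
\end{corollary}
\begin{proof}
Let $\kappa_i\in[0,n]$ be the infimum of the numbers $\kappa$ with $\Phi_i(D)\lesssim D^{-\kappa}$. Proposition \ref{recursion} with $\Lambda=D^{-\eta}$, $0<\eta<1$, gives
\[
\kappa_i\le\max\Big\{\eta\,\frac{h+1}2+(1-\eta)\kappa_i,\ \ \eta+\frac{2(h+\kappa_{i+h})}{h+2}\Big\}.
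\]
If $\kappa_i>(h+1)/2$, the first entry is smaller than $\kappa_i$, so $\kappa_i$ is bounded by the second for every $\eta$. Thus
\[
\kappa_i\le\max\{1,\tfrac23(1+\kappa_{i+1})\}\quad(i\le n-1),\qquad
\kappa_i\le\max\{\tfrac32,1+\tfrac12\kappa_{i+2}\}\quad(i\le n-2).
\]
Lemma \ref{top} gives $\kappa_n\le1$, and the first inequality gives $\kappa_{n-1}\le4/3$. By the second inequality and \eqref{pn}, $\kappa_i\le p_{n+2-i}$ for all $i$. Take $i=2$.
\end{proof}

Each point of an anchored peeling sequence has two normals, namely $x_k$ and $\nu_k$. After a change of variables, they remove the last two weights.

\begin{theorem}\label{anchored}
Let $p>p_n$ and $0<\eps\le1$. Every anchored $\eps$-peeling sequence in the unit ball of $\RR^n$ has $\lesssim\eps^{-p}$ terms.
\end{theorem}
\begin{proof}
The points are $\eps$-separated. This settles the case $n=1$, and shows that $\lesssim1$ points have norm at most $\eps$. Let $n\ge2$. By splitting the other points into dyadic shells, rescaling, and summing a geometric series, we may assume $1/2\le\|x_k\|\le1$.

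Put $e_k:=x_k/\|x_k\|$ and, in this proof, $t_k:=\|x_k\|^2$. From $t_j-t_k=\|x_j-x_k\|^2+2\la x_k,x_j-x_k\ra$ we get
\begin{equation}\label{anch}
\|x_j-x_k\|^2\le t_j-t_k,\qquad 0\le\la e_k,x_j-x_k\ra\le t_j-t_k\qquad(j>k).
\end{equation}
Let $v_k$ be the component of $\nu_k$ orthogonal to $e_k$. Since $\la\nu_k,e_k\ra\le1$,
\begin{equation}\label{tilt}
\la e_k+v_k,x_j-x_k\ra\ge\eps\qquad(j>k).
\end{equation}
If $\|v_k\|\le\sqrt\eps$ and $k$ is not the last index, then \eqref{anch} and \eqref{tilt} give $t_{k+1}-t_k\ge\eps/4$. So there are $\lesssim1/\eps$ such indices.

Now fix a power of two $\phi\in(\sqrt\eps,1]$. Split the indices with $\phi/2<\|v_k\|\le\phi$ into at most $2\phi^{-2}$ groups according to $\lfloor t_k/\phi^2\rfloor$. Fix a group and let $e$ be one of its vectors $e_k$. Then $\|e_k-e\|\le4\phi$ throughout the group. Let $A$ be the linear map which fixes $e$ and multiplies $e^\perp$ by $\phi$. For $k<j$ in the group, \eqref{anch} gives
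\[
\|A(x_j-x_k)\|\le|\la e,x_j-x_k\ra|+\phi\|x_j-x_k\|\le6\phi\sqrt{t_j-t_k}.
\]
Hence the points $y_k:=Ax_k/(6\phi^2)$ of the group form a sequence $Y$ with $\var(Y)\le1$.

The vectors $a_k:=A^{-1}e_k/6$ and $b_k:=A^{-1}(e_k+v_k)/6$ lie in $B$. With $D:=\eps/(216\phi^2)\le1$, they satisfy
\[
\la a_k,y_j-y_k\ra\ge0,\qquad\la b_k,y_j-y_k\ra\ge6D\qquad(j>k).
\]
So $Y$ is $6D$-peeling, and its set $Q_k(D)$ contains $a_k$ and $b_k$. The map $A^{-1}$ multiplies two-dimensional areas by at least $1/\phi$. Therefore $a_k$ and $b_k$ span a parallelogram of area at least $\|v_k\|/(36\phi)\ge1/72$. By Lemma \ref{basic}(a), $w_{k,1}w_{k,2}\gtrsim1$. The group thus has $\lesssim\Phi_2(D)\lesssim(\phi^2/\eps)^p$ elements. All the groups together have $\lesssim\eps^{-p}\sum_\phi\phi^{2p-2}\lesssim\eps^{-p}$ elements, because $p>1$.
\end{proof}

The following consequence applies to every shrinking projection method.

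\begin{corollary}\label{nested}
Let $C_0\supseteq C_1\supseteq\cdots$ be closed convex subsets of $\RR^n$ containing a point $x_*$. Let $a\in\RR^n$ and $x^k=P_{C_k}(a)$. For every $p>p_n$,
\[
\sum_k\dist(x^k,C_{k+1})^p\le c(n,p)\,\|a-x_*\|^p .
\]
\end{corollary}
\begin{proof}
We may assume $a=0$ and $\|x_*\|=1$. The points with $\eps<\dist(x^k,C_{k+1})\le2\eps$ form an anchored $\eps$-peeling sequence in $B$. Apply Theorem \ref{anchored} with an exponent in $(p_n,p)$, and sum over $\eps=1,\frac12,\frac14,\dots$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{upper}
Assume {\bf (A1)} and {\bf (A2)}, and let $p>p_n$. The residuals of Algorithm F satisfy
\[
\sum_{k=0}^\infty r_k^p\le c^p,\qquad\mbox{and hence}\qquad\frac1N\sum_{k<N}r_k\le cN^{-1/p}\quad(N\ge1),
\]
where $c$ depends only on $n,p,L,R,G,\check\beta,\hat\beta,\delta,\theta$. For Algorithm Y the same holds for every $p>1$.
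\end{theorem}
\begin{proof}
After a translation and a dilation we may assume $x^0=0$ and $R=1/2$, so the iterates have diameter at most $1$. Let $\bar r\asymp1$ be an upper bound for the residuals. Fix $\eps\in(0,1]$ and let $X$ be any finite subsequence of iterates with $\eps/2<r_k/\bar r\le\eps$. Split its indices by type at level $\eps$, and split each type into clusters by Lemma \ref{cluster}.

We claim that each cluster has $\lesssim\log(2/\eps)$ elements. By Lemma \ref{cut}, $g_k/(c_1\eps)\in Q_k(\eps)$ for a suitable constant $c_1$. If $k<j$ are in the same cluster, \eqref{engulf} therefore gives $\la g_k,x^j-x^k\ra\lesssim\eps^2\lesssim\sigma_k$. Using Lemma \ref{cut} again, we see that the affine function $f_k(y):=\la T(\bar x^k),x^k-y\ra$ satisfies $f_k(x^j)\asymp\sigma_k$.

For $k$ in the cluster, put
\[
\Omega_k:=\co\{x^j: j\ge k,\ j\mbox{ in the cluster}\}+c_2\eps^2B,
\]
with $c_2>0$ a small constant. Let $k'$ follow $k$ in the cluster. As $\|T(\bar x^k)\|\lesssim1$, there are positive constants with $c_3\sigma_k\le f_k\le c_4\sigma_k$ on $\Omega_{k'}$. Since $f_k(x^k)=0$, the image of $\Omega_{k'}$ under the homothety with centre $x^k$ and ratio $c_3/(2c_4)$ lies in $\Omega_k\setminus\Omega_{k'}$. Thus $\vol(\Omega_k)\ge(1+c_5)\vol(\Omega_{k'})$ for a constant $c_5>0$. Since $\eps^{2n}\lesssim\vol(\Omega_k)\lesssim1$, the claim follows.

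For each type, the first points of the clusters are $\eps$-peeling. For Algorithm F they are also anchored, so there are $\lesssim\eps^{-p'}$ of them for any $p'\in(p_n,p)$, by Theorem \ref{anchored}. For Algorithm Y, Fact \ref{facts}(iii) gives this bound with $p'=1$. Hence $X$ has $\lesssim\eps^{-p'}\log^{n+1}(2/\eps)$ terms. Summing over dyadic $\eps$ proves the first inequality, and H\"older's inequality gives the second.
\end{proof}

\section{Worst-case examples}\label{exam}

We first construct long peeling sequences of bounded $2$-variation in $\RR^{n-1}$. We then build operators on $\RR^n$ which force Algorithm F to follow them. As in Assouad's embedding \cite{Ass}, different scales are placed in different coordinates.

\begin{lemma}\label{long}
Let $n\ge3$. For every $N$ there is a $1$-peeling sequence of $N$ points in $\RR^{n-1}$ whose $2$-variation is $\lesssim N^{1/p_n}$.
\end{lemma}
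\begin{proof}
Consider finite lists of triples $(y_k,h_k,g_k)\in\RR^d\times\RR\times\RR^d$ with $\|g_k\|\lesssim1$, and their gaps
\[
\Delta_{kj}:=h_j-h_k-\la g_k,y_j-y_k\ra .
\]
Call a list \emph{one-sided} if $\Delta_{kj}\ge1$ for $j>k$, and \emph{two-sided} if this holds for all $j\ne k$. By its $2$-variation we mean that of the points $(y_k,h_k)\in\RR^{d+1}$. For a one-sided list, these points become $1$-peeling after a dilation by a bounded factor.

The product $X*Y$ of two lists consists of the triples $((y_k,y'_l),\,h_k+h'_l,\,(g_k,g'_l))$, in the lexicographic order of $(k,l)$. Gaps add under this operation. So if $Y$ is two-sided, then $X*Y$ is one-sided or two-sided whenever $X$ is. Since the list $Y$ is traversed $|X|$ times,
\begin{equation}\label{product}
\var(X*Y)\le\var(X)+\sqrt{2|X|}\,\var(Y).
\end{equation}

Let $b$ be a power of two. List the points $u_k$ of $\{0,\dots,b-1\}^2$ along the Hilbert curve. Consecutive points are neighbours and each dyadic subsquare is listed consecutively, whence $\|u_j-u_k\|^2\lesssim|j-k|$. The list $\mathcal G_b$ of triples $(bu_k,\|u_k\|^2,2u_k/b)$ has gaps $\|u_j-u_k\|^2$. So it is two-sided, with $b^2$ terms and $\var(\mathcal G_b)\lesssim b^2$.

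Fix a power of two $a$ and put $b_s:=a^{2^s}$. Let $Y_0$ be a one-term list with $d=0$, and let $Y_{s+1}:=\mathcal G_{b_s}*Y_s$. By induction and \eqref{product}, $Y_s$ is two-sided, with
\[
d=2s,\qquad|Y_s|=b_s^2/a^2,\qquad\var(Y_s)\lesssim b_s .
\]
From now on $b:=b_s$.

\medskip
{\bf Case 1: $n=2s+2$.} Let $X$ be the one-sided list with $d=0$ and $h_k=k$, $1\le k\le b^2$. Then $X*Y_s$ gives $b^4/a^2=(b^2)^{p_n}$ points of $\RR^{n-1}$, with $2$-variation $\lesssim b^2$.

\medskip
{\bf Case 2: $n=2s+3$.} We construct a one-sided list $X$ with $d=1$, $|X|=b^4$ and $\var(X)\lesssim b^3$. Then $X*Y_s$ gives $b^6/a^2=(b^3)^{p_n}$ points of $\RR^{n-1}$, with $2$-variation $\lesssim b^3$.

Let $b=2^m$, and define $\ell_l:=3^{l/2}+\sum_{0\le l'<l}\ell_{l'}$ for $l\ge0$. As $\sqrt3<2$, we have $\ell_l\lesssim2^l$. Write each integer $0\le k<b^4$ as
\[
k=6^mq+\sum_{l<m}6^l(2\tau_l+\sigma_l),\qquad\tau_l\in\{0,1,2\},\quad\sigma_l\in\{0,1\},
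\]
with $q\ge0$ an integer. Put $u_k:=\sum_{l<m}\sigma_l\ell_l$ and $v_k:=3^mq+\sum_{l<m}\tau_l3^l$. Let $X$ consist of the triples $(bu_k,\,u_k^2+v_k,\,2u_k/b)$. Then $0\le u_k\lesssim b$ and
\[
\Delta_{kj}=(u_j-u_k)^2+v_j-v_k .
\]
Let $j>k$, and look at the first of $q,\tau_{m-1},\sigma_{m-1},\dots,\tau_0,\sigma_0$ in which they differ. If it is $q$ or some $\tau_l$, then $v_j-v_k\ge1$. If it is $\sigma_l$, then $u_j-u_k\ge3^{l/2}$ and $v_j-v_k\ge1-3^l$. In both cases $\Delta_{kj}\ge1$.

As $k$ increases, $q$ is monotone and the pair $(\tau_l,\sigma_l)$ changes at most $b^4/6^l$ times. Since $\var$ is a seminorm,
\[
\var(u)\lesssim b^2\sum_{l<m}2^l6^{-l/2}\lesssim b^2,\qquad
\var(v)\lesssim\frac{3^mb^4}{6^m}+b^2\sum_{l<m}3^l6^{-l/2}\lesssim b^3 .
\]
Also $\var(u^2)\lesssim b\var(u)$. Hence $\var(X)\lesssim b^3$.

\medskip
In both cases the lengths obtained for $a=2,4,8,\dots$ form a geometric progression. Deleting terms gives every $N$.
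\end{proof}

It is convenient to traverse these sequences at a uniform pace.

\begin{lemma}\label{uniform}
Let $n\ge3$. There is $c>0$ such that the following holds for all large $N$, with $\eps=cN^{-1/p_n}$. There are points $\xi_0=0,\xi_1,\dots,\xi_{N'}$ in $\RR^{n-1}$, with $N'\le2N$ and $\|\xi_j-\xi_k\|^2\le|j-k|/N$. Moreover, at least $N/2$ indices $k\notin\{0,N'\}$, called \emph{sites}, have a unit vector $\nu_k$ such that
\begin{equation}\label{site}
\la\nu_k,\xi_j-\xi_k\ra\ge\eps\quad(j>k),\qquad\|\xi_j-\xi_k\|\ge\eps\quad(j\ne k).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{long}, for small $c$ there is a $4\eps$-peeling sequence of $N$ points with $\var^2\le1/5$. With $t_k$ as in \eqref{control}, divide its $k$th segment into $\lceil N(t_{k+1}-t_k)\rceil$ equal parts. This inserts at most $N/5$ new points. Two points which are $d$ places apart have squared distance at most $d/N$ if both are old, or if they lie on the same segment. In general their squared distance is therefore at most $3d/N$.

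Take as sites the old points, except the first and the last, which are not immediately followed by a new point and are at distance at least $2\eps$ from all new points. Old points are $4\eps$-separated, so each new point excludes at most two of them. At least $3N/5-2\ge N/2$ sites remain. Every point after a site lies in the convex hull of the later old points. To finish, translate the sequence and divide it by $2$.
\end{proof}

\begin{definition}
Let $e$ denote the last coordinate vector. Consider halfspaces $\{y\in\RR^m:\la a_l,y\ra\ge b_l\}$, $0\le l<M$, with $\|a_l\|=1$ and $\la a_l,e\ra\ge1/2$. Let $y_l$ be the point of least norm in the intersection of the first $l$ halfspaces, so that $y_0=0$. We call the halfspaces a \emph{cutting sequence} if all the \emph{depths} $b_l-\la a_l,y_l\ra$ are positive. Its \emph{radius} is $\|y_M\|=\max_l\|y_l\|$.
\end{definition}

In a cutting sequence, $\la a_l,y_{l+1}\ra=b_l$. Hence a cut of depth $d\ge\eta$ can be replaced by $\lfloor d/\eta\rfloor$ parallel cuts with depths in $[\eta,2\eta]$, without affecting the later points. The next result makes the algorithm run through a copy of a given cutting sequence at every site.

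\begin{proposition}\label{realize}
Let $n\ge3$, $m\ge1$ and $\beta_k\equiv\beta$. There is $c>0$ such that the following holds for all large $N$. Suppose that $\RR^m$ contains a cutting sequence with $M\ge1$ cuts, radius at most $cN^{-1/p_n}$ and depths in $[\eta,2\eta]$, where $\eta\ge1/N$. Then there are an integer $K\asymp NM$ and a problem with $C=\RR^{n+m-1}$ and $x^0=0$, satisfying {\bf (A1)} and {\bf (A2)}, on which Algorithm F behaves as follows.
\begin{enumerate}[label=(\alph*)]
\item $r_k\gtrsim1/N$ for all $k<K$, and $r_k\gtrsim\eta$ for at least $NM/2$ of these $k$.
\item $H_0,\dots,H_{K-1}$ is a cutting sequence of radius $\lesssim1$, with all depths $\gtrsim1/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
By rescaling $T$ and the space, we may assume $\beta=1$ and $R=4$. Fix a small $\gamma>0$, depending on $L$ and $\delta$, with $1/\gamma$ an integer. In this proof the constants in $O(\cdot)$ are absolute. Put $\tau:=\gamma/N\le\gamma\eta$.

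\medskip
{\bf Step 1: the points.} Multiply the points and the number $\eps$ of Lemma \ref{uniform} by $\gamma$, keeping their names. Shift the indices so that they run from $k_0:=1/\tau$ to $k_1:=k_0+N'$, and put $\xi_k:=0$ for $0\le k<k_0$. Then \eqref{site} still holds, and
\[
\|\xi_j-\xi_k\|^2\le\gamma\tau|j-k|,\qquad\|\xi_k\|\le\sqrt2\gamma,\qquad k_1\tau\le1+2\gamma,\qquad\eps\le\gamma .
\]
Choose $c$ so that the given cutting sequence $(a_l,b_l,y_l)$ has radius at most $\eps/4$. Then $b_l\le\eps/4$ and $\eta\le\eps/4$.

Write the space as $\RR^{n-1}\times\RR^{m-1}\times\RR$. Let $e_0:=e$ and, for $k\ge1$, let $e_k$ be the unit vector of the form $(\xi_k/(k\tau),0,t)$ with $t>0$. Put $x_k:=k\tau e_k$, so that the first component of $x_k$ is $\xi_k$. For $j,k\ge k_0$, the first components of $e_j$ and $e_k$ differ by at most $\|\xi_j-\xi_k\|+\|\xi_k\|\tau|j-k|\le(1+2\gamma)\sqrt{\gamma\tau|j-k|}$. For $k\le k_0$ we have $e_k=e$. Hence, for all $j,k$,
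\begin{equation}\label{dirs}
\|e_k-e\|\le2\gamma,\qquad\|e_j-e_k\|^2\le4\gamma\tau|j-k| .
\end{equation}
If $k$ is a site, regard $\nu_k$ as the vector $(\nu_k,0,0)$, and let $f_k$ be the normalized component of $\nu_k$ orthogonal to $e_k$. Define the isometry $U_k:\RR^{m-1}\times\RR\to e_k^\perp$ by $U_k(y',t):=(0,y',0)+tf_k$.

The \emph{points of stage $k$} are $x_{k,l}:=x_k+U_ky_l$, $0\le l\le M$, if $k$ is a site, and the single point $x_k$ otherwise. Every point $x$ of a stage $j\ne k$ satisfies
\begin{equation}\label{slack}
\la e_k,x-x_k\ra=(j-k)\tau\,(1+O(\gamma)).
\end{equation}
Indeed, $\la e_k,x_j-x_k\ra=(j-k)\tau-\frac12j\tau\|e_j-e_k\|^2$. If $j$ is a site, we also have
\[
|\la e_k,U_jy_l\ra|=|\la e_k-e_j,U_jy_l\ra|\le\eps\|e_k-e_j\|\le\|\xi_k-\xi_j\|\,\|e_k-e_j\|\le2\gamma\tau|j-k| .
\]

\medskip
{\bf Step 2: the cuts.} Put $W_k:=\{x:\la e_k,x-x_k\ra\ge0\}$. For a site $k$ and $0\le l<M$, put
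\[
H_{k,l}:=\{x:\la e_k+\gamma U_ka_l,\,x-x_k\ra\ge\gamma b_l\}.
\]
For $k=0,\dots,k_1-1$ in turn, list $H_{k,0},\dots,H_{k,M-1}$ if $k$ is a site, and then list $W_{k+1}$. This gives $K\asymp NM$ halfspaces. We claim that the point of least norm in the intersection up to $W_k$ is $x_k$, and that the one in the intersection up to $H_{k,l-1}$ is $x_{k,l}$.

We first check feasibility. Let $x$ be a point of a stage $j>k$. By \eqref{slack}, $x\in W_k$. If $k$ is a site, then $|\la\nu_k,e_k\ra|\le2\gamma$, so \eqref{site} and \eqref{slack} give $\la f_k,x_j-x_k\ra\ge\eps-O(\gamma)(j-k)\tau$. Moreover, $\la U_ka_l,x_j-x_k\ra=\la a_l,e\ra\la f_k,x_j-x_k\ra$ and $\|x-x_j\|\le\eps/4$. Therefore
\[
\la e_k+\gamma U_ka_l,x-x_k\ra\ge(j-k)\tau(1-O(\gamma))+\gamma(\eps/2-\eps/4)\ge\gamma b_l ,
\]
that is, $x\in H_{k,l}$. Within a site $k$, the point $x_{k,l}$ lies on the boundary of $W_k$, and it lies in $H_{k,l'}$ for $l'<l$ because $\la a_{l'},y_l\ra\ge b_{l'}$.

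Next we check optimality. The point $x_k$ has least norm already in $W_k$. By the optimality conditions for $y_l$, we can write $y_l=\sum_{l'<l}\lambda_{l'}a_{l'}$, with $\lambda_{l'}\ge0$ vanishing for the inactive constraints. Then $\sum\lambda_{l'}\le2\la y_l,e\ra\le\gamma$, and
\[
x_{k,l}=\Big(k\tau-\frac1\gamma\sum_{l'<l}\lambda_{l'}\Big)e_k+\sum_{l'<l}\frac{\lambda_{l'}}\gamma\,(e_k+\gamma U_ka_{l'}).
\]
As $k\tau\ge1$ at a site, this is a nonnegative combination of inner normals of active constraints. The claim is proved.

The depth of $H_{k,l}$ is $\gamma(1+\gamma^2)^{-1/2}(b_l-\la a_l,y_l\ra)\in[\gamma\eta/2,2\gamma\eta]$. By \eqref{slack}, the depth of $W_{k+1}$ is $\tau(1+O(\gamma))$. All the unit inner normals are within $O(\gamma)$ of $e$. So the list is a cutting sequence with the properties in (b).

\medskip
{\bf Step 3: the operator.} For each point $x$ of a stage $k<k_1$, let $H$ be the next halfspace in the list. We choose a companion point $z$ on the boundary of $H$, and prescribe $T(x)$ and $T(z)$.

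If $k$ is a site, let $z:=P_H(x)$ and $T(x):=T(z):=x-z$. To treat the other stages, define $d_k$, for all $k<k_1$, by requiring $x_k+d_ke_k$ to lie on the boundary of $W_{k+1}$, and set $d_{k_1}:=\tau$. Then $d_k=\tau(1+O(\gamma))$. If $k$ is not a site, the companion of $x_k$ is $z_k:=x_k+d_ke_k$, and we set
\[
T(x_k):=-d_ke_k,\qquad T(z_k):=-d_{k+1}e_{k+1}.
\]
In all cases $\|x-z\|\le2\gamma\eta$, and the prescribed values lie in the closed convex set
\[
V:=\{v:\|v\|\le2\gamma\eta,\ -\la v,e\ra\ge\tfrac34\|v\|\}.
\]

These data are consistent and $O(\gamma)$-Lipschitz. To see this, consider first the data from stages which are not sites. All their values are $-\tau e+O(\gamma\tau)$. The points $x_k$ and $z_{k-1}$, when present among these data, carry the same value and have norm $(k+O(\gamma))\tau$. So points carrying different values are at least $\tau/2$ apart, as required. Now let $x$ be a point of a site. It is at distance at least $\eta$ from the other points of its stage, because the depths are at least $\eta$. By \eqref{site}, it is at distance at least $\eps/2\ge\eta$ from the points of other stages. Hence $x$ and its companion, which carry the same value, are at distance at least $\eta-4\gamma\eta$ from all the other data points. As any two values differ by at most $4\gamma\eta$, the assertion follows.

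Let $\tilde T$ be an extension of the data given by Fact \ref{facts}(ii), and define
\[
T(x):=\chi(x)P_V(\tilde T(x)),\qquad\chi(x):=\max\{0,\min\{1,3-\|x\|\}\}.
\]
All data points lie in $2B$, so $T$ takes the prescribed values. It is $O(\gamma)$-Lipschitz and $\|T(0)\|=\tau$. Thus {\bf (A1)} holds for small $\gamma$ and large $N$. The operator vanishes outside $3B$, and on $3B$ we have $\la T(x),x-4e\ra\ge(3-\|x\|)\|T(x)\|\ge0$. Hence $4e\in S_0$, and {\bf (A2)} holds.

Finally, each pair $x,z$ satisfies $z=x-T(x)$ and
\[
\la T(z),x-z\ra\ge(1-O(\gamma))\|x-z\|^2\ge\delta\la T(x),x-z\ra .
\]
So the linesearch accepts $\alpha=1$. Neither $T(x)$ nor $T(z)$ vanishes, and $T(z)$ is an outer normal to $H$. Hence the algorithm does not stop, and its cut is $H$. By induction it generates the list of Step 2, and its residuals $\|x-z\|$ satisfy (a).
\end{proof}

To measure the best iterate, let $q_n$ be the infimum of the numbers $q>0$ such that Algorithm F satisfies $\min_{k<N}r_k\lesssim N^{-1/q}$, uniformly over the problems in $\RR^n$ with {\bf (A1)} and {\bf (A2)}.

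\begin{theorem}\label{lower}
Fix any $L,R,G>0$ and $\delta,\theta\in(0,1)$, and any constant stepsize $\beta_k\equiv\beta>0$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and every large $N$, there is a problem with $C=\RR^n$, satisfying {\bf (A1)} and {\bf (A2)}, on which Algorithm F has
\[
\frac1N\sum_{k<N}r_k\gtrsim N^{-1/p_n}.
\]
\item We have $2-1/p_n\le q_n\le p_n$ for every $n$, and $\lim_{n\to\infty}q_n=2$. In particular, $q_n>1$ if and only if $n\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{upper} gives $q_n\le p_n$. With the normalization and the function $\chi$ of the last proof, the operator $T=-\chi e/N$ gives $x^k=ke/N$ and $r_k=1/N$ for $k<N$. This settles the case $n\le2$. Let $n\ge3$.

(i) Apply Proposition \ref{realize} with $m=M=1$ and a single cut of depth $\eta=cN^{-1/p_n}$. As $p_n>1$, we have $\eta\ge1/N$ for large $N$. At least $N/2$ of the first $K\lesssim N$ residuals are then $\gtrsim N^{-1/p_n}$. Replacing $N$ by a small constant multiple of itself, rounded down, gives (i).

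(ii) Call $q$ \emph{attainable} in $\RR^m$ if, for all small $\eta$, there is a cutting sequence in $\RR^m$ of radius at most $1$ with $\gtrsim\eta^{-q}$ cuts, all of depth at least $\eta$. Clearly $1$ is attainable in $\RR$.

Suppose that $q$ is attainable in $\RR^m$. After rescaling and subdividing the cuts, we can apply Proposition \ref{realize} with $\eta=1/N$ and $M\gtrsim N^{q(1-1/p_n)}$. Put
\[
q':=1+q\,(1-1/p_n),
\]
so that $K\gtrsim N^{q'}$. By (a), $q_{n+m-1}\ge q'$. By (b), $q'$ is attainable in $\RR^{n+m-1}$. Taking $m=q=1$ gives $q_n\ge2-1/p_n$. If we repeat the construction with $n$ fixed, the exponents converge to $p_n$, the fixed point of $q\mapsto q'$. Moreover $q_d$ is nondecreasing in $d$, since one can add a coordinate on which $T$ neither depends nor acts. Hence $\lim_dq_d\ge p_n$ for every $n$, and $p_n\to2$.
\end{proof}

The cuts used in part (i) include at least $N/2$ of depth $\gtrsim N^{-1/p_n}$. So Corollary \ref{nested} also fails for every $p<p_n$. The operator $-\chi e/N$ shows, in any dimension, that the exponent $1$ for Algorithm Y cannot be lowered either.

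\section{Conclusions}\label{conclu}

We have found, in every dimension, the exact exponent of the worst-case mean residual of the algorithm in \cite{BD} for Lipschitz operators. It is the number $p_n$ in \eqref{pn}, which is also the critical exponent for the projections of a fixed point onto nested convex sets. With the same cuts, projecting the current iterate gives the exponent $1$. The loss caused by anchoring begins in $\RR^3$, and it occurs without constraints and for arbitrarily small stepsizes.

Three questions remain. We do not know whether Theorem \ref{upper} holds at $p=p_n$. For the best iterate, we have not determined $q_n$ when $n\ge3$; for example, our bounds give $5/4\le q_3\le4/3$. Finally, our estimates concern point-to-point operators. A version for the point-to-set operators of \cite{BD} would need a quantitative form of inner-semicontinuity, together with a rule for selecting the values of $T$ in the linesearch.

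\begin{thebibliography}{99}

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

\bibitem{ABCGL} C.J. Argue, S. Bubeck, M.B. Cohen, A. Gupta and Y.T. Lee, A nearly-linear bound for chasing nested convex bodies, arXiv:1806.08865.

\bibitem{Ass} P. Assouad, Plongements lipschitziens dans $\RR^n$, Bull. Soc. Math. France 111 (1983), 429--448.

\bibitem{BL} I. B\'ar\'any and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988), 274--291.

\bibitem{BD} R.S. Burachik and R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, Set-Valued Var. Anal. 28 (2020), 149--166; arXiv:1609.09569.

\bibitem{DL} C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277--310.

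\bibitem{DM} R. D\'iaz Mill\'an, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

\bibitem{Dud} R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227--236.

\bibitem{ELR} G. Ewald, D.G. Larman and C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1--20.

\bibitem{Hau} Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes, Th\`ese, Universit\'e de Paris, 1968.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, 187--204.

\bibitem{Kir} M.D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77--108.

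\bibitem{Mac} A.M. Macbeath, A theorem on non-homogeneous lattices, Ann. of Math. 56 (1952), 269--293.

\bibitem{MP} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991), 211--227.

\bibitem{Pang} C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276--286.

\bibitem{YH} M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141--150.

\end{thebibliography}
\end{document}
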